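# Short Proofs of a Corrected Error Bound for Strongly Convex Programs and of (Super)Linear Convergence to the Least 2-Norm Solution of a Linear Program

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mangasarian and De Leone showed that inexact dual solutions of a quadratically perturbed, solvable linear program yield its least 2-norm solution at a linear or superlinear rate, provided that the perturbation decreases geometrically and the residuals decrease fast enough. We prove this theorem in full from two applications of the Karush-Kuhn-Tucker theorem and one identity. The original proof rests on an error bound for differentiable strongly convex programs whose constraints are linear or satisfy Slater's condition. We show that this bound is false as stated in their 1986 report, because two of its constants are minimized separately. We give a short proof of the version in which both constants come from the same optimal multiplier.

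AMS Subject Classifications: 90C25, 90C05

Key Words: Error bounds, least-norm solution, Lagrange multipliers, exact regularization

## 1. Introduction

Let $\bar x$ be the solution of

$$\min_x\ f(x)\quad\text{subject to}\quad x\in S:=\{x\mid x\ge0,\ g(x)\le0\}. \tag{1.1}$$

Here $S\neq\emptyset$, the functions $f:R^n\to R$ and $g:R^n\to R^m$ are convex and differentiable, and for some $k>0$

$$(\nabla f(y)-\nabla f(x))(y-x)\ge k\|y-x\|_2^2\qquad\text{for all }x,y\in R^n. \tag{1.2}$$

Mangasarian and De Leone [6] state a bound on $\|x-\bar x\|_2$ in terms of Karush-Kuhn-Tucker (KKT) residuals [6, Theorem 2.2]. From it they derive the result that motivated their paper, the linear and superlinear convergence of inexact perturbation schemes for the least 2-norm solution of a solvable linear program [6, Theorems 3.7 and 3.8]. We treat both results. All references to [6] are to the technical report.

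Section 2 concerns the error bound. It cannot be proved exactly as printed, since it fails for a problem in one variable (Example 2.3). Theorem 2.2 is the corrected statement, under the original hypothesis of linear or Slater constraints. It gives the printed bound whenever $x\ge0$ or $g(x)\le0$, and it gives the computable bound [6, Theorem 2.5] unchanged (Corollary 2.4). The underlying idea is the monotonicity argument of [6,7], and the economy here is modest: one inequality supplies the error bound together with the estimates of all three of its constants.

The main simplification is in Section 3, which can be read independently and proves the convergence theorems at full strength (Theorem 3.2 and Remark 3.3). The proof in [6] applies the error bound to each perturbed program, and must then show that its constants stay bounded as the perturbation parameter $\varepsilon$ tends to zero. This takes two parametric linear programs, a maximum over basis matrices, and an a priori bound on the exact perturbed solutions. It also quotes the exact perturbation theorem, according to which those solutions equal the least 2-norm solution for small $\varepsilon$. We instead write down one multiplier that is affine in $\varepsilon$, and therefore bounded, and subtract it from the dual iterate. One display then finishes the proof. The hypothesis $b\ne0$ of [6] is not needed.

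The multiplier is not ours. It is the combination by which Mangasarian and Meyer [8] proved the exact perturbation theorem, an argument extended to convex programs by Friedlander and Tseng [1]. González-Sanz and Nutz [3] determine the exact threshold for polytopes. Our observation is that keeping this multiplier, instead of only the theorem it proves, makes the remaining apparatus of [6] unnecessary. Related inexact schemes are studied by Kiwiel [4] for piecewise linear programs and by Tseng [9] for more general perturbations. We were unable to consult the proofs in those two papers, so our step-by-step comparison is with [6].

Our notation follows [6]. Scalar products are written $xy$, the Jacobian of $g$ is $\nabla g$, and $x_+$ is the componentwise positive part of $x$. We use the elementary fact that a strongly convex function has exactly one minimizer on a nonempty closed convex set. The only other result quoted in the proofs of our theorems is the following.

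**KKT theorem** [5]. *Let $\bar z$ minimize a differentiable function $\varphi$ on $\{z\in R^n\mid G(z)\le0\}$, where $G$ has finitely many differentiable convex components. If $G$ is affine, or if $G(\hat z)<0$ for some $\hat z$, then there is $w\ge0$ with $\nabla\varphi(\bar z)+w\nabla G(\bar z)=0$ and $wG(\bar z)=0$.*

## 2. Residual Bounds for Strongly Convex Programs

Throughout this section $f$, $g$ and $S$ are as in (1.1)-(1.2). Put $L(x,u):=f(x)+ug(x)$, and denote the set of optimal multipliers by

$$W:=\{(\bar u,\bar v)\ge0\mid \nabla_xL(\bar x,\bar u)=\bar v,\ \ \bar ug(\bar x)=0,\ \ \bar v\bar x=0\}.$$

By the KKT theorem, $W\ne\emptyset$ if $g$ is affine or if Slater's condition holds:

$$g(\hat x)<0,\quad \hat x>0\quad\text{for some }\hat x. \tag{2.1}$$

All bounds in this section come from the next inequality.

**2.1 Lemma** Let $(\bar u,\bar v)\in W$, $(x,u)\in R^n\times R^m_+$ and $s:=\nabla_xL(x,u)$. Then

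$$k\|x-\bar x\|_2^2\le s(x-\bar x)-ug(x)+\bar ug(x)-\bar vx. \tag{2.2}$$

**Proof** Let $h:=x-\bar x$. Convexity gives $\nabla g(\bar x)h\le g(x)-g(\bar x)\le\nabla g(x)h$. Substituting $\nabla f(x)=s-u\nabla g(x)$ and $\nabla f(\bar x)=\bar v-\bar u\nabla g(\bar x)$ in (1.2), we therefore get

$$k\|h\|_2^2\le(s-\bar v)h+(\bar u-u)\big(g(x)-g(\bar x)\big).$$

Now use $\bar v\bar x=\bar ug(\bar x)=0$ and $ug(\bar x)\le0$. ∎

**2.2 Theorem** (Corrected residual bound) Let $g$ be affine or let (2.1) hold, and put

$$\alpha:=\inf_{y\in S}\big(\|y\|_\infty+\|\nabla f(y)\|_1/k\big).$$

Then for every $(\bar u,\bar v)$ in the nonempty set $W$ and every $(x,u)\in R^n\times R^m_+$, with $s:=\nabla_xL(x,u)$,

$$k\|x-\bar x\|_2^2\le xs-ug(x)+\alpha\|(-s)_+\|_1+\|\bar u\|_1\|(g(x))_+\|_\infty+\|\bar v\|_1\|(-x)_+\|_\infty. \tag{2.3}$$

**Proof** Since $\bar x,\bar u,\bar v\ge0$, Hölder's inequality applied to the terms $-s\bar x$, $\bar ug(x)$ and $-\bar vx$ of (2.2) gives (2.3) with $\|\bar x\|_\infty$ in place of $\alpha$. For $y\in S$, inequality (2.2) at the point $(y,0)$ gives

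$$k\|y-\bar x\|_\infty^2\le\nabla f(y)(y-\bar x)\le\|\nabla f(y)\|_1\|y-\bar x\|_\infty .$$

Hence $\|\bar x\|_\infty\le\|y\|_\infty+\|\nabla f(y)\|_1/k$, and so $\|\bar x\|_\infty\le\alpha$. ∎

Theorem 2.2 of [6] asserts (2.3) with $\|\bar u\|_1$ and $\|\bar v\|_1$ replaced by

$$\beta:=\min_{(\bar u,\bar v)\in W}\|\bar u\|_1,\qquad\gamma:=\min_{(\bar u,\bar v)\in W}\|\bar v\|_1 .$$

This follows from (2.3) if one element of $W$ attains both minima, for instance if the multiplier is unique. It also follows if $x\ge0$ or $g(x)\le0$, because one of the last two terms then vanishes. In general it is false.

**2.3 Example** Take $n=m=k=1$, $f(x)=(x+1)^2/2$ and $g(x)=-x$. Then $g$ is linear, (2.1) holds, $\bar x=0$, and

$$W=\{(\bar u,\bar v)\ge0\mid\bar u+\bar v=1\}.$$

Thus $\beta=\gamma=0$. At $(x,u)=(-1,0)$ we have $s=0$, and the printed bound reads $1\le0$. At the same point (2.3) is an equality for every element of $W$. So in this example nonnegative constants can serve in the last two terms only if their sum is at least 1, that is, only if they dominate the two norms of a single element of $W$.

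The computable bound [6, Theorem 2.5] is not affected, because its constants dominate those of every optimal multiplier. That fact is due to Mangasarian and McLinden [7], and it is another case of (2.2).

**2.4 Corollary** (Computable constants) Let $x^0\in S$, let $\hat x$ satisfy (2.1), and let $\hat u\ge0$ satisfy $\hat s:=\nabla_xL(\hat x,\hat u)\ge0$. Put $\Delta:=\hat x\hat s-\hat ug(\hat x)$. Then (2.3) holds with $\alpha$, $\|\bar u\|_1$ and $\|\bar v\|_1$ replaced respectively by

$$\|x^0\|_\infty+\|\nabla f(x^0)\|_1/k,\qquad \Delta/\min_i(-g_i(\hat x)),\qquad \Delta/\min_j\hat x_j .$$

**Proof** The first quantity is at least $\alpha$. Since $\hat s\bar x\ge0$, inequality (2.2) at $(\hat x,\hat u)$ gives $\bar u(-g(\hat x))+\bar v\hat x\le\Delta$. Both summands are nonnegative, so the other two quantities are at least $\|\bar u\|_1$ and $\|\bar v\|_1$. ∎

## 3. Convergence to the Least 2-Norm Solution of a Linear Program

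Assume that the linear program

$$\min_x\ cx\quad\text{subject to}\quad Ax\ge b,\ x\ge0 \tag{3.1}$$

with $A\in R^{m\times n}$ is solvable, and let $\bar x$ now denote its solution of least 2-norm. Write the constraints as $Mx\ge d$, where

$$M:=\begin{pmatrix}A\\ I\end{pmatrix},\qquad d:=\begin{pmatrix}b\\0\end{pmatrix}.$$

The schemes of [6] add $\frac\varepsilon2xx$ to the objective and solve the dual of the resulting quadratic program approximately. Following [6, Definition 3.6], for $\varepsilon>0$ an approximate dual solution is any $w=(u,v)\in R^{m+n}_+$. Its primal point $x$ and its residual $r\ge0$ are defined by

$$M^Tw=c+\varepsilon x,\qquad r^2=|w(Mx-d)|+\|(b-Ax)_+\|_\infty+\|(-x)_+\|_\infty. \tag{3.2}$$

The KKT theorem for (3.1) provides a vector $q$ with

$$q\ge0,\qquad M^Tq=c,\qquad q(M\bar x-d)=0. \tag{3.3}$$

**3.1 Theorem** (Residual bound uniform in $\varepsilon$) Let (3.1) be solvable, let $q$ satisfy (3.3), and let $\sigma\ge1$ satisfy $\sigma^2>\|q\|_1$. Then there is $\varepsilon^*>0$ such that for all $\varepsilon\in(0,\varepsilon^*]$ and all $w\ge0$, the point $x$ and residual $r$ of (3.2) satisfy

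$$\|x-\bar x\|_2\le\sigma\,\varepsilon^{-1/2}\,r. \tag{3.4}$$

**Proof** The point $\bar x$ minimizes $\frac12zz$ subject to $Mz\ge d$ and $cz\le c\bar x$. By the KKT theorem there are a vector $p\ge0$ and a number $\lambda\ge0$ with

$$M^Tp=\bar x+\lambda c,\qquad p(M\bar x-d)=0.$$

Put $\bar w:=(1-\varepsilon\lambda)q+\varepsilon p$. Then

$$M^T\bar w=c+\varepsilon\bar x,\qquad\bar w(M\bar x-d)=0. \tag{3.5}$$

Choose $\varepsilon^*>0$ with $\varepsilon^*\lambda\le1$ and $\|q\|_1+\varepsilon^*\|p\|_1\le\sigma^2$. For $\varepsilon\le\varepsilon^*$ we have $\bar w\ge0$ and $\|\bar w\|_1\le\sigma^2$. By (3.2) and (3.5), $\varepsilon(x-\bar x)=M^T(w-\bar w)$, and so

$$\begin{aligned}
\varepsilon\|x-\bar x\|_2^2&=(w-\bar w)\big((Mx-d)-(M\bar x-d)\big)\\
&=w(Mx-d)+\bar w(d-Mx)-w(M\bar x-d)\\
&\le|w(Mx-d)|+\sigma^2\|(d-Mx)_+\|_\infty\ \le\ \sigma^2r^2 .
\end{aligned}$$

The term $w(M\bar x-d)$ was dropped because both of its factors are nonnegative. ∎

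Both convergence theorems of [6] follow by substitution.

**3.2 Theorem** (Linear and superlinear convergence) Let (3.1) be solvable and let $\sigma$ be as in Theorem 3.1. Let $\varepsilon_i=\mu^i\varepsilon_0$, where $\varepsilon_0>0$ and $0<\mu<1$. For each $i$ let $w^i\ge0$, and define $x^i$ and $r_i$ by (3.2) with $\varepsilon=\varepsilon_i$ and $w=w^i$. There is an integer $\bar i$ for which the following hold.

(a) If $r_{i+1}\le\nu r_i$ for all $i$, where $0<\nu<\mu^{1/2}$, then with $\delta:=\sigma\varepsilon_0^{-1/2}r_0$,

$$\|x^i-\bar x\|_2\le\delta\,(\nu/\mu^{1/2})^i\qquad\text{for }i\ge\bar i.$$

(b) If $r_i\le\xi\varepsilon_i^{1/2}\eta^{\rho^i}$ for all $i$, where $\xi>0$, $0<\eta<1$ and $\rho>1$, then

$$\|x^i-\bar x\|_2\le\sigma\xi\eta^{\rho^i}\qquad\text{for }i\ge\bar i.$$

In either case $x^i\to\bar x$.

**Proof** Take $\bar i$ with $\varepsilon_{\bar i}\le\varepsilon^*$ and apply (3.4), using $r_i\le\nu^ir_0$ in case (a). ∎

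**3.3 Remark** Theorem 3.7 of [6] asks only for some constant $\delta$, so it is contained in (a). Theorem 3.8 of [6] names a particular $\sigma$, defined through basis matrices when $b\ne0$. We check that this value is among those allowed above.

Let $\kappa$ be the largest value of $\|B^{-1}\|_1$ over the nonsingular $(n+1)\times(n+1)$ submatrices $B$ of

$$N:=\begin{bmatrix}A^T&I\\ b^T&0\end{bmatrix}.$$

This is the factor required in [6, (3.22)]. Formulas (3.24), (3.25) and (3.27) of [6] define $\sigma^2=\max\{1,\bar\beta\}$, where

$$\bar\beta\ge\kappa\big(\|c\|_1+|c\bar x|+\varepsilon_0\tau\big)$$

and $\tau$ is a number that is positive if $c\ne0$. Conditions (3.3) say that $q\ge0$ and $Nq=(c,\,c\bar x)$, and $N$ has full row rank because $b\ne0$. A linear system with a nonnegative solution has a nonnegative basic solution [2]. Hence some $q$ satisfying (3.3) has

$$\|q\|_1\le\kappa\big(\|c\|_1+|c\bar x|\big).$$

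If $c\ne0$ this is less than $\bar\beta$, and if $c=0$ it is zero. In both cases $\|q\|_1<\sigma^2$, so (b) contains Theorem 3.8 of [6] with its stated constant.

We end by showing that the rate in (a) is exact and that the restriction $\nu<\mu^{1/2}$ cannot be relaxed.

**3.4 Example** Minimize $x_2$ subject to $x_2\ge1$ and $(x_1,x_2)\ge0$, so that $\bar x=(0,1)$. For $t\ge0$ take $u=1+\varepsilon$ and $v=(\varepsilon t,0)$. Then (3.2) gives $x=(t,1)$ and $r=\varepsilon^{1/2}t$. The choice $t_i=(\nu/\mu^{1/2})^i$ therefore yields

$$r_{i+1}=\nu r_i,\qquad\|x^i-\bar x\|_2=(\nu/\mu^{1/2})^i.$$

For $\nu=\mu^{1/2}$ the residuals tend to zero while the iterates stay at distance 1 from $\bar x$.
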